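# A counting proof of van Eijl's inequalities for the delivery man problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of van Eijl's quadratic inequalities for the delivery man problem, in the original setting of nonnegative integer travel times. The proof rests on the fact that $y$ distinct positive odd numbers add up to at least $y^2$. It applies to every set of arcs and needs no case distinction. The inequalities for the problem with time windows follow from the same count, and the linear inequalities are obtained as corollaries.

## 1 Introduction

This note is concerned with valid inequalities for the delivery man problem (DMP). In this problem one vehicle leaves a depot at time 0 and visits each customer once, and the total time that the customers wait is to be minimized. In the variant with time windows (DMPTW), each customer also prescribes an interval for the visit. Heilporn, Cordeau, and Laporte [4] study formulations with time windows, and Soulignac [6] reviews exact methods for the problem without them.

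Van Eijl [2] models both problems with a binary variable and a time variable for each arc. The main theorem of that paper, Proposition 1, is a quadratic inequality that links the two kinds of variables. Its proof starts with the tours that visit a given node set first. It then cuts a general tour into blocks, bounds the departure times block by block, and rearranges the resulting multiple sum. Three further classes of quadratic inequalities are treated by separate arguments, which are partly left to analogy. We know of no later proof of these results.

We prove the main theorem by counting units of time. The units get the labels $1,3,5,\dots$, and the inequality turns out to say that $y$ different labels add up to at least $y^2$. No blocks or special tours are needed, the selected arcs do not have to be put in order, and no square of a sum is expanded. The count works for any set of arcs, so it yields the other three classes as well.

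The underlying ideas come from single-machine scheduling. Van Eijl's starting point was the inequality of Queyranne [5], which is proved by ordering the jobs and summing over pairs. Cutting jobs into unit pieces is the idea behind the time-indexed relaxations of Dyer and Wolsey [1]. Closest to our argument is the mean busy time bound in Goemans, Queyranne, Schulz, Skutella, and Wang [3], of which our count is a discrete form. What we add is the observation that the arcs of the tour, rather than its nodes, should play the part of the jobs. No result from these papers is assumed.

Section 2 recalls the model. Section 3 contains the proofs, first without and then with time windows. Section 4 comments on nonintegral travel times.

## 2 Problem formulation

We use the model of [2]. The customers form the set $V=\{1,\dots,n\}$, the depot is node 0, and $A$ consists of all arcs between distinct nodes. Arc $a=(i,j)$ has a nonnegative integer travel time $p_a=p_{ij}$. The variable $x_{ij}$ equals 1 if the arc is used. In that case $t_{ij}$ is the time of departure from $i$, and otherwise $t_{ij}=0$. We put $t_{0j}=0$ for all $j$. Sums over pairs of nodes always range over arcs.

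A *tour* of the DMP is a solution $(x,t)$ of

$$\sum_{j}x_{ij}=\sum_{j}x_{ji}=1\quad(i\in V\cup\{0\}),\qquad x\in\{0,1\}^A, \tag{1}$$

$$\sum_{i}(t_{ij}+p_{ij}x_{ij})=\sum_{k}t_{jk}\quad(j\in V), \tag{2}$$

$$0\le t_{ij}\le Cx_{ij}\quad((i,j)\in A,\ i\in V), \tag{3}$$

where $C$ is a large constant. In the DMPTW, customer $i$ has a window $[e_i,l_i]$. A tour is then defined by the same system, with "$\le$" in (2) and with $e_ix_{ij}\le t_{ij}\le l_ix_{ij}$ in place of (3).

Call an arc *active* if it is used and has positive travel time. For every other arc, $p_ax_a=p_at_a=0$. The property of tours that we need is that the vehicle is on one arc at a time:

> $(*)$ The intervals $(t_a,t_a+p_a)$ of the active arcs are pairwise disjoint and lie in $(0,\infty)$. In the DMP their endpoints are integers.

To check this against the constraints, note that by (1) the used arcs form disjoint cycles. If a used arc $a$ enters a customer and a used arc $b$ leaves that customer, then (2) reads

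$$t_a+p_a\le t_b, \tag{4}$$

with equality in the DMP. Adding (4) around a cycle that misses the depot shows that such a cycle has no active arc. Along the cycle through the depot, time starts at 0 and (4) gives $(*)$.

## 3 Valid inequalities

For a set of arcs $F\subseteq A$ we write

$$y_F=\sum_{a\in F}p_ax_a,\qquad Q_F=\sum_{a\in F}\bigl(2p_at_a+p_a^2x_a\bigr).$$

Thus $y_F$ is the time spent on the arcs of $F$. Only active arcs contribute to either sum.

### 3.1 The problem without time windows

**Proposition 1** *For every $F\subseteq A$, every tour of the DMP satisfies*

$$Q_F\ \ge\ y_F^2. \tag{5}$$

**Proof.** Label the successive units of time $1,3,5,\dots$, so that the first $m$ labels add up to $m^2$. An active arc $a$ occupies $p_a$ units, and their labels add up to

$$(t_a+p_a)^2-t_a^2=2p_at_a+p_a^2.$$

By $(*)$, no unit is occupied twice. Hence $Q_F$ is a sum of $y_F$ distinct positive odd numbers, and so it is at least $1+3+\dots+(2y_F-1)=y_F^2$. $\square$

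Equality holds exactly when the smallest $y_F$ labels are the ones that occur, that is, when the first $y_F$ units of time are all spent on arcs of $F$.

Van Eijl's main theorem and its companion ([2], Propositions 1 and 3) correspond to two choices of $F$. For $S\subseteq V$, let $S_0=S\cup\{0\}$, and let $T_S$ be the set of arcs between customers that have at least one end in $S$.

**Corollary 2** *For every nonempty $S\subseteq V$, every tour of the DMP satisfies*

$$\sum_{i,j\in S}p_{ij}t_{ij}\ \ge\ \frac12\Bigl(\sum_{i\in S_0,\,j\in S}p_{ij}x_{ij}\Bigr)^2-\frac12\sum_{i\in S_0,\,j\in S}p_{ij}^2x_{ij} \tag{6}$$

*and*

$$\sum_{a\in T_S}p_at_a\ \ge\ \frac12\Bigl(\sum_{j\in V}p_{0j}x_{0j}+\sum_{a\in T_S}p_ax_a\Bigr)^2-\frac12\sum_{j\in V}p_{0j}^2x_{0j}-\frac12\sum_{a\in T_S}p_a^2x_a. \tag{7}$$

**Proof.** Since $t_{0j}=0$, these are (5) for $F=A\cap(S_0\times S)$ and for $F=T_S\cup(\{0\}\times V)$. $\square$

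A third choice gives back Queyranne's inequality, which (6) does not do in general. Suppose that $p_{ij}=p_i$ for all arcs, and let $F$ consist of the arcs whose tail is in $S$. With $t_i=\sum_jt_{ij}$, inequality (5) becomes $\sum_{i\in S}p_it_i\ge\sum_{i,j\in S,\,i<j}p_ip_j$.

We pass to linear inequalities by the secant argument of [2]. Call a pair of numbers $\gamma_1<\gamma_2$ a *gap* for $F$ if no tour of the problem at hand has $\gamma_1<y_F<\gamma_2$. Two consecutive attainable values of $y_F$ form a gap, and so do two consecutive integers. For a gap, every tour satisfies $(y_F-\gamma_1)(y_F-\gamma_2)\ge0$, that is,

$$y_F^2\ \ge\ (\gamma_1+\gamma_2)y_F-\gamma_1\gamma_2. \tag{8}$$

Combining (5) and (8) proves the next statement. For the two arc sets of Corollary 2 it gives Lemmas 2 and 4 of [2].

**Lemma 3** *If $\gamma_1<\gamma_2$ is a gap for $F\subseteq A$, then every tour of the DMP satisfies*

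$$\sum_{a\in F}p_at_a\ \ge\ \frac12\sum_{a\in F}p_a(\gamma_1+\gamma_2-p_a)x_a-\frac12\gamma_1\gamma_2. \tag{9}$$

### 3.2 The problem with time windows

The vehicle may now wait, and departure times need not be integers. The count survives if each unit of travel is labeled with twice its midpoint.

**Proposition 4** *Consider a tour of the DMPTW, a set $F\subseteq A$, and real numbers $e$ and $l$.*

*(a) If $t_a\ge e$ for all active $a\in F$, then $Q_F\ge 2ey_F+y_F^2$.*

*(b) If $t_a+p_a\le l$ for all active $a\in F$, then $Q_F\le 2ly_F-y_F^2$.*

**Proof.** Give each active arc $a\in F$ the $p_a$ labels $2t_a+1,\ 2t_a+3,\ \dots,\ 2t_a+2p_a-1$. In total there are $y_F$ labels, and their sum is $Q_F$. They are twice the midpoints of unit intervals that are disjoint by $(*)$, so any two differ by at least 2. In (a), the $k$th smallest label is therefore at least $2e+(2k-1)$. In (b), the $k$th largest is at most $2l-(2k-1)$. Now add over $k=1,\dots,y_F$. $\square$

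Part (a) with $e=0$ shows that (5), (6), (7), and (9) hold for the DMPTW too. The two classes that involve the windows ([2], Propositions 5 and 6) follow together.

**Corollary 5** *Let $S\subseteq V$ be nonempty, and put $e_S=\min_{i\in S}e_i$, $l_S=\max_{i\in S}l_i$, and $y=\sum_{i,j\in S}p_{ij}x_{ij}$. Then every tour of the DMPTW satisfies*

$$e_Sy+\frac12y^2\ \le\ \sum_{i,j\in S}\Bigl(p_{ij}t_{ij}+\frac12p_{ij}^2x_{ij}\Bigr)\ \le\ l_Sy-\frac12y^2. \tag{10}$$

**Proof.** A used arc $(i,j)$ with both ends in $S$ has $t_{ij}\ge e_i\ge e_S$. By (4) it also has $t_{ij}+p_{ij}\le l_j\le l_S$. Apply Proposition 4 to $F=A\cap(S\times S)$. $\square$

Substituting (8) on both sides of (10) gives the linear versions.

**Lemma 6** *With the notation of Corollary 5, let $\gamma_1<\gamma_2$ be a gap for $A\cap(S\times S)$. Then every tour of the DMPTW satisfies*

$$\sum_{i,j\in S}p_{ij}t_{ij}\ \ge\ e_Sy+\frac12\sum_{i,j\in S}p_{ij}(\gamma_1+\gamma_2-p_{ij})x_{ij}-\frac12\gamma_1\gamma_2, \tag{11}$$

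$$\sum_{i,j\in S}p_{ij}t_{ij}\ \le\ l_Sy-\frac12\sum_{i,j\in S}p_{ij}(\gamma_1+\gamma_2+p_{ij})x_{ij}+\frac12\gamma_1\gamma_2. \tag{12}$$

This is Lemma 7 of [2], except that the term $e_Sy$ is printed there with a minus sign, apparently by mistake. For $e_S\ge0$, inequality (11) implies the printed one.

## 4 Concluding remarks

All four classes of quadratic inequalities in [2] come from one fact: the time spent on a set of arcs cannot be packed more tightly than into a single interval. The node set $S$ serves only to select the arcs.

We assumed integral travel times, as [2] does. For nonnegative real travel times the quadratic inequalities remain true, with the count replaced by the mean busy time integral of [3]. Let $U$ be the union of the intervals of the active arcs in $F$. These intervals are still disjoint, so $U$ has length $y=y_F$ and $Q_F=\int_U2\tau\,d\tau$. If $U\subseteq(e,\infty)$, then

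$$2(e+y)y-Q_F=\int_U2(e+y-\tau)\,d\tau\ \le\ \int_e^{e+y}2(e+y-\tau)\,d\tau=y^2,$$

because the integrand is nonnegative up to $e+y$ and negative afterwards. This is Proposition 4(a), and $e=0$ gives (5). Replacing $U$ by $-U$ and $e$ by $-l$ gives Proposition 4(b). The linear inequalities then hold for every gap, although consecutive integers need no longer form one.
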